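\documentclass[twocolumn,3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\parskip\smallskipamount

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\qed\par\smallskip}

\newcommand{\Fr}{\mbox{Frege+$\forall$red}}
\newcommand{\eF}{\mbox{eFrege+$\forall$red}}
\newcommand{\sF}{\mbox{sFrege+$\forall$red}}
\newcommand{\ACF}{$\mathrm{AC}^0[p]$-\Fr}
\newcommand{\PAD}{\mathrm{PAD}}
\newcommand{\EVAL}{\mathrm{EVAL}}
\newcommand{\FIND}{\mathrm{FIND}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\scp}{\mathrm{sc}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\NCpoly}{\mathrm{NC}^1/\mathrm{poly}}

\begin{document}

\title{Symmetry and Substitution in Proofs for Quantified Boolean Formulas}
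\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
 We characterize the strength of Q-Res+S, the QBF resolution calculus with the
 symmetry rule. On formulas of bounded clause width, a proof system that is
 closed under restrictions simulates Q-Res+S if and only if it simulates
 extended Frege with universal reduction and a substitution rule. The known
 incomparability of Q-Res+S with IR-calc and LQU$^+$ thereby extends to \ACF,
 to \Fr\ unless $\NP\subseteq\NCpoly$, and to \eF\ unless $\NP\subseteq\Ppoly$.
 We also show that Q-Res+S has polynomial-time strategy extraction if and only
 if $\mathrm P=\NP$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Quantified Boolean Formula (QBF) $P.\phi$ consists of a propositional
matrix~$\phi$ and a prefix~$P$ that quantifies its variables. The basic
calculus for refuting QBFs is Q-Res~\cite{KKF}. Kauers and Seidl~\cite{KS}
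added to it the symmetry rule known from SAT~\cite{Kri,Urq99}, and proved that
the resulting calculus Q-Res+S is incomparable with IR-calc~\cite{BCJ} and with
LQU$^+$~\cite{BWJ}. Subsequent work has strengthened the rule by
recomputing symmetries~\cite{BB} and by allowing homomorphisms~\cite{SSS}, and
for SAT has also studied symmetries that move few variables~\cite{Gae}.
Meanwhile, IR-calc and LQU$^+$ have both been shown~\cite{CS} to be simulated
by the extended Frege calculus \eF~\cite{BBCP}. To our knowledge, it has not
been settled whether the same is true of Q-Res+S, or whether Q-Res+S has
efficient strategy extraction.

We replace the two comparisons of~\cite{KS} by a general criterion. In
Section~\ref{sec:fam}, we pad an arbitrary QBF of bounded clause width to a
highly symmetric one, from which it can be recovered by a restriction. In
Section~\ref{sec:sub}, we add a substitution rule to \eF\ and show that the
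resulting calculus \sF\ simulates Q-Res+S. In Section~\ref{sec:sym}, we prove a
converse: every \sF\ refutation of a formula of bounded width yields a Q-Res+S
refutation of the padded formula, with polynomial overhead. Thus, in bounded
width, \sF\ is the weakest calculus above Q-Res+S that is closed under
restrictions. It follows in Section~\ref{sec:cons} that strategy extraction for
Q-Res+S is NP-hard, and that Q-Res+S is incomparable even with \eF\ unless
extended Frege has short proofs that SAT has small circuits.

In propositional logic, extended Frege is equivalent to Frege with
substitution~\cite{CR,KP}, and even to Frege with renaming~\cite{Buss}. The
latter result suggests that permuting variables can be powerful, although
renaming is not tied to symmetries of the input. Comparing calculi after
transforming the input is the idea behind the effective simulations of Pitassi
and Santhanam~\cite{PS}. Our transformation can moreover be undone by a
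restriction, which is why it gives results about ordinary simulations.

We use the following conventions. A matrix is a set of non-tautological
clauses, a clause is a set of literals, and the \emph{width} of a QBF is the
size of its largest clause. A \emph{block} is a maximal run of equally
quantified variables in~$P$. A \emph{symmetry} of $P.\phi$ is a permutation of
the literals that commutes with negation, keeps each literal in its block, and
maps $\phi$ onto itself. Q-Res+S has four rules, of which the first three form
Q-Res.
\begin{enumerate}
\item[A] Derive a clause of~$\phi$.
\item[R] For existential $x$, derive $C\lor C'$ from $C\lor x$ and
  $C'\lor\bar x$, unless it is a tautology.
\item[U] Derive $C$ from $C\lor l$ if $l$ is a universal literal to the right
  of all existential variables of~$C$.
\item[S] Derive $\sigma(C)$ from $C$, for a symmetry $\sigma$ of $P.\phi$.
\end{enumerate}
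A QBF is false exactly if the universal player has a \emph{winning strategy},
i.e., can falsify $\phi$ when the two players assign their variables in the
order of~$P$.

The size of a refutation includes the size of the formula. A proof system $f$
\emph{simulates} $g$ if every QBF with a $g$-refutation of size $s$ has an
$f$-refutation of size $s^{O(1)}$. It does so \emph{in bounded width} if, for
each~$k$, this holds for the QBFs of width at most~$k$. Two systems are
\emph{incomparable} if neither simulates the other.

If $\rho$ assigns some variables of an outermost existential block, the
\emph{restriction} $\Phi|_\rho$ arises by deleting these variables from the
prefix, and the satisfied clauses and false literals from the matrix. We call
$f$ \emph{closed under restrictions} if passing from $\Phi$ to $\Phi|_\rho$
increases the size of shortest refutations at most polynomially. We call $f$
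\emph{monotone} if the same holds for adding clauses, possibly with new
innermost existential variables, where the bound may also depend polynomially
on the size of the addition.

\section{Formula Families}\label{sec:fam}

The padding introduces variables for the entries of all small truth tables.
Negating a variable can then be compensated by permuting table entries.

Let $\Phi=P.\phi$ be a QBF of width at most $d$ with variable set~$X$. Let $W$
be a set of $N$ new symbols, called \emph{registers}, and put $V=X\cup W$.
A \emph{constraint} $R$ is a Boolean function of a specified set
$\scp(R)\subseteq V$ of at most $d$ elements, its \emph{scope}. A clause
$K\in\phi$ is viewed as a constraint whose scope is its set $\var(K)$ of
variables. For $\alpha\in\{0,1\}^V$, let $\alpha+v$ be $\alpha$ with the value
of $v$ flipped, and for $x\in X$ let $x^\alpha$ be the literal of $x$ that is
false under~$\alpha$. We call $R$ \emph{solvable for} $v\in\scp(R)$ if
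$R(\alpha)\lor R(\alpha+v)$ holds for all~$\alpha$.

\begin{defn}
 Let $T$ contain a new variable $t_R^\alpha$ for each constraint $R$ and each
 $\alpha\in\{0,1\}^V$, where assignments that agree on $\scp(R)$ give the same
 variable. The formula $\PAD_{d,N}(\Phi)$ has the prefix $\exists T\,P$ and,
 for every~$\alpha$, the following clauses:
 \begin{enumerate}
 \item[(I)] $\bigvee_{i=1}^r\bar t^{\,\alpha}_{R_i}\lor
   \bigvee_{j=1}^s t^\alpha_{R'_j}$, for any $r+s\le d$ distinct constraints
   such that $\bigwedge_iR_i$ implies $\bigvee_jR'_j$;
 \item[(D)] $t_R^\alpha\lor t_R^{\alpha+v}$, whenever $R$ is solvable for~$v$;
 \item[(M)] $t_K^\alpha\lor\bigvee_{x\in\var(K)}x^\alpha$, for every
   $K\in\phi$.
 \end{enumerate}
\end{defn}

Registers only serve as indices and are not variables of the padded formula.
For $v\in V$, let $\sigma_v$ send each $t_R^\alpha$ to $t_R^{\alpha+v}$ and, if
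$v\in X$, exchange $v$ and~$\bar v$. The other variables of $X$ stay fixed. Let
$\rho$ be the assignment $t_R^\alpha\mapsto R(\alpha)$.

\begin{prop}\label{p:pad}
 For fixed $d$, the formula $\Psi=\PAD_{d,N}(\Phi)$ has width at most $d+1$ and
 can be constructed in time polynomial in $|\Phi|+N$. Every $\sigma_v$ is a
 symmetry of~$\Psi$, and $\Psi|_\rho=\Phi$.
\end{prop}
\begin{proof}
 There are $O(|V|^d)$ constraints, and each clause depends on at most $d$
 constraints and on at most $d^2$ values of~$\alpha$. The involution $\sigma_v$
 respects the blocks and maps the clause for $\alpha$ to the corresponding
 clause for $\alpha+v$. The assignment $\rho$ satisfies (I) and~(D). It
 satisfies (M) unless $\alpha$ falsifies~$K$, and in that case what remains of
 (M) is~$K$.
\end{proof}

We will pad two particular families. For a circuit~$C$, let $\enc(C)$ be its
Tseitin encoding of width at most~3, which says that the gate variables $z$
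have the correct values and that the output is~1.

\begin{defn}[\cite{BCJ,BBCP}]
 For a circuit $C(x)$ and a single variable~$u$, let
 \[
  \EVAL_C=\exists x\,\forall u\,\exists z.\ \enc\bigl(u\oplus C(x)\bigr).
 \]
\end{defn}

The only winning strategy for $\EVAL_C$ is $u=C(x)$.

\begin{defn}
 Let $y=(y_1,\dots,y_n)$ and $u=(u_1,\dots,u_n)$. Let $x$ consist of one
 variable $x_K$ for each clause $K$ over $y$ with at most three literals, and
 put $\Sat_n(x,y)=\bigwedge_K(\bar x_K\lor K)$. The formula $\FIND_n$ has the
 prefix $\exists x\,\forall u\,\exists yz$ and the matrix
 \[
  \enc\bigl(\Sat_n(x,y)\land\neg\Sat_n(x,u)\bigr).
 \]
\end{defn}

Whenever $x$ describes a satisfiable 3-CNF, a winning strategy for $\FIND_n$
must choose a satisfying assignment~$u$. Playing a formula against its own
negation is a known way of making strategies hard; Chew and Clymo~\cite{CC}
use it for QRAT.

\section{The Substitution Rule}\label{sec:sub}

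Fix a Frege system, i.e., a finite, sound and implicationally complete set of
rule schemes. Lines are circuits over $\neg,\land,\lor,0,1$ with fan-in at most
two, and circuits that unfold to the same formula are identified~\cite{Jer}.
This is one of the standard presentations of extended Frege. Besides the
variables of~$P$, lines may contain \emph{parameters}, which do not appear in
the prefix. The calculus \sF\ refutes $P.\phi$ by deriving $0$ with rule~A and
the following rules.
\begin{enumerate}
\item[F] Apply an instance of a Frege rule.
\item[Red] Derive $L[u/c]$ from $L$, where $c\in\{0,1\}$ and $u$ is a universal
  variable to the right of all other variables of $P$ that occur in~$L$.
\item[Sub] Derive $L[q/B]$ from $L$, where $q$ is a parameter and $B$ is any
  circuit.
\end{enumerate}
Without parameters, this is \eF~\cite{BBCP}. If the lines are moreover
formulas, we get \Fr, and with constant-depth lines that may use counting gates
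modulo a prime~$p$, we get \ACF. All these calculi are monotone. Both \eF\ and
\sF\ are closed under restrictions, since we can replace the assigned variables
by their values in every line.

Below, a derivation is \emph{short} if it can be constructed in polynomial
time. We freely use that F has short derivations for replacing equivalent
subcircuits, also under a hypothesis, and for evaluating circuits without
variables.

\begin{prop}\label{p:sim}
 Let each of the distinct variables $v_1,\dots,v_r$ be a parameter or a
 universal variable to the right of all existential variables of~$L$. For any
 circuits $B_i$, there is a short \sF\ derivation of
 $L[v_1/B_1,\dots,v_r/B_r]$ from~$L$.
\end{prop}
\begin{proof}
 Go from right to left through the universal variables $u$ of $L$ that are to
 the right of all its existential variables. From the current line $M$, derive
 $M[u/0]$ and $M[u/1]$ by Red, and from these $M[u/q_u]$ by~F, where $q_u$ is a
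 fresh parameter. Also rename the parameters among the $v_i$ to fresh ones.
 Finally, use Sub to replace each fresh parameter by $B_i$ if it stands
 for~$v_i$, and by the variable it stands for otherwise.
\end{proof}

Rule S makes sense for circuits, too: $\sigma(L)$ is obtained by replacing each
variable $x$ of $P$ by $\sigma(x)$. It adds nothing to \sF, because parameters
can describe an unspecified symmetry.

\begin{prop}\label{p:absorb}
 Refutations in Q-Res+S and in \sF+S can be translated into \sF\ in polynomial
 time.
\end{prop}
\begin{proof}
 To cover both calculi, we translate refutations that use A, F, Sub, S, and
 steps from $L$ to $L[u/c]$ in which the universal variable $u$ is to the right
 of all existential variables of~$L$.

 Take a new parameter $p_{l,l'}$ for any two literals $l,l'$ of the same block,
 to be read as ``$l'$ is the image of~$l$''. Let $H$ be the natural formula of
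 polynomial size which says that
 \begin{itemize}
 \item every literal has exactly one image and exactly one preimage, and
   $p_{l,l'}\leftrightarrow p_{\bar l,\bar l'}$;
 \item for every $K\in\phi$ there is a $K'\in\phi$ all of whose literals are
   images of literals of~$K$.
 \end{itemize}
 Let $\hat L$ arise from $L$ by replacing each variable $x$ of $P$ by
 $\hat x=\bigvee_{l'}(p_{x,l'}\land l')$. For all literals $l,l'$ of a common
 block, there is a short proof of
 \begin{equation}\label{e:hat}
  H\land p_{l,l'}\to(\hat l\leftrightarrow l').
 \end{equation}
 We derive $H\to\hat L$ for each line $L$ in turn.
 \begin{itemize}
 \item Let $L=K\in\phi$. Distinguish cases according to the clause $K'$
   provided by~$H$. Since $K'$ is an axiom, \eqref{e:hat} gives $\hat K$.
 \item The map $L\mapsto\hat L$ turns instances of F and Sub into instances of
   the same rules. The hypothesis $H$ is carried along.
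 \item Let $L=\sigma(M)$. In $H\to\hat M$, simultaneously substitute
   $p_{\sigma(l),l'}$ for $p_{l,l'}$. As $\sigma$ is a symmetry, this only
   permutes the conditions in~$H$. It turns $\hat x$ into a formula which, by
   \eqref{e:hat}, is equivalent to $\widehat{\sigma(x)}$ under~$H$. We obtain
   $H\to\hat L$.
 \item Let $L=M[u/c]$. All existential variables of $H\to\hat M$ lie in blocks
   to the left of the block of~$u$. By Proposition~\ref{p:sim}, we may replace
   each $v$ in the block of $u$ by a circuit whose value is $c$ if $p_{u,v}$
   holds, $\neg c$ if $p_{u,\bar v}$ holds, and $v$ otherwise. Under~$H$, this
   makes $\hat u$ equivalent to $c$ and preserves the value of $\hat x$ for
   $x\ne u$, because different variables are mapped to literals of different
   variables. These equivalences have short proofs by \eqref{e:hat} and a case
   distinction on the images of $u$ and~$x$. We obtain $H\to\hat L$.
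 \end{itemize}
 The last line is $H\to0$. Substituting the identity permutation for the
 $p_{l,l'}$ makes $H$ true, and we derive~$0$.
\end{proof}

The next proposition shows in particular that \sF\ is sound. It adapts the
round-by-round strategy extraction of~\cite{GVB}.

\begin{prop}\label{p:strat}
 Given an \sF\ refutation, the moves of a winning strategy can be computed in
 polynomial time with an NP oracle.
\end{prop}
\begin{proof}
 Let the lines be $L_1,\dots,L_m=0$. A position $a$ is an assignment to an
 initial segment of~$P$. Call a line \emph{lost at}~$a$ if $a$ assigns all its
 existential variables and some extension of $a$ to the universal variables and
 parameters falsifies it. Let $i(a)$ be the index of the first line lost
 at~$a$. When it is our turn, we use the oracle to find $i(a)$ and a falsifying
 extension, and we play according to this extension. Then $L_{i(a)}$ remains
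 lost after the next move, whoever makes it. So $i(a)$ never increases during
 the game.

 Let $a$ be the final position and $i=i(a)$. If $L_i$ were derived by F or Sub,
 one of its premises would be lost at~$a$. Suppose that $L_i=L_j[u/c]$ is
 derived by Red, and let $a'$ be the position just before $u$ was played. Then
 $a'$ assigns all existential variables of~$L_j$, and $a$ with $u$ set to $c$
 falsifies $L_j$ for suitable values of the parameters. Hence
 $i(a')\le j<i(a)$, which is impossible. So $L_i$ is a clause of~$\phi$, and
 $a$ falsifies it.
\end{proof}

\begin{prop}\label{p:easy}
 The formulas $\EVAL_C$ and $\FIND_n$ have short \sF\ refutations.
\end{prop}
\begin{proof}
 From $\enc(B)$, rule F has a short derivation of~$B$: prove for one gate after
 the other that its variable is equivalent to its subcircuit. For $\EVAL_C$, we
 get $u\oplus C(x)$, and Red yields the contradictory lines $0\oplus C(x)$ and
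 $1\oplus C(x)$. For $\FIND_n$, we get the two lines $\Sat_n(x,y)$ and
 $\neg\Sat_n(x,u)$. Proposition~\ref{p:sim} turns the second into
 $\neg\Sat_n(x,y)$.
\end{proof}

\section{The Symmetry Rule}\label{sec:sym}

We now show that on padded formulas, Q-Res+S can follow any \sF\ refutation.
The idea is to write down clauses only for the case that all variables and
registers have the value~0. The symmetries take care of the other cases.

Fix $\PAD_{d,N}(\Phi)$ and write $t_R$ for $t_R^\alpha$ with $\alpha=0$.
A \emph{state} is a pair $(\Gamma,Y)$, where $\Gamma$ is a set of constraints
and $Y\subseteq X$. It is \emph{closed} once we have derived a subclause of
\[
 \bigvee_{R\in\Gamma}\bar t_R\ \lor\ \bigvee_{x\in Y}x.
\]
Enlarging $\Gamma$ or $Y$ keeps a state closed. We say that $v$ \emph{occurs
in}~$\Gamma$ if it belongs to the scope of a member of~$\Gamma$.

\begin{prop}\label{p:moves}
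 In each of the following situations, $(\Gamma,Y)$ can be closed with $O(d)$
 further steps of Q-Res+S.
 \begin{enumerate}
 \item[(a)] Some $R_1,\dots,R_r\in\Gamma$ together imply
   $R'_1\lor\dots\lor R'_s$, where $s\ge0$ and $r+s\le d$, and all states
   $(\Gamma\cup\{R'_j\},Y)$ are closed.
 \item[(b)] $(\Gamma\cup\{K\},Y)$ is closed, where $K\in\phi$ and
   $\var(K)\subseteq Y$.
 \item[(c)] $(\Gamma\cup\{R\},Y)$ is closed, where $R$ is solvable for some
   $v\notin Y$ that does not occur in~$\Gamma$.
 \item[(d)] $(\Gamma,Y\cup\{x\})$ is closed, where $x$ is existential and does
   not occur in~$\Gamma$.
 \item[(e)] $(\Gamma,Y\cup\{u\})$ is closed, where $u$ is universal and to the
   right of all existential variables in~$Y$.
 \end{enumerate}
\end{prop}
\begin{proof}
 If a clause that closes one of the given states already closes $(\Gamma,Y)$,
 there is nothing to do. So each such clause is $C\lor l$, where $C$ is a
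 subclause of the clause of $(\Gamma,Y)$ and $l$ is the literal of the added
 constraint or variable, which is not in $\Gamma$ or~$Y$.

 For (a), resolve the clause (I) for $\alpha=0$ with the $s$ given clauses. For
 (b), resolve with the clause (M) for $\alpha=0$. In (c), the symmetry
 $\sigma_v$ fixes~$C$, so S turns $C\lor\bar t_R$ into
 $C\lor\bar t_R^{\,0+v}$. Resolving $t_R\lor t_R^{0+v}$ with these two clauses
 gives~$C$. In (d), the symmetry $\sigma_x$ fixes~$C$, so S turns $C\lor x$
 into $C\lor\bar x$, and R gives~$C$. In (e), rule U applies because $T$ is
 quantified outermost.

 All pivots are existential. No resolvent is a tautology, because variables
 of $X$ appear in the resolvents only positively, and a variable of $T$ appears
 negatively only if it is $t_R$ with $R\in\Gamma$, in which case it does not
 appear positively.
\end{proof}

\begin{thm}\label{t:embed}
 For every $k$ there are a constant $d$ and a polynomial-time algorithm which,
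 given an \sF\ refutation $\pi$ of a QBF $\Phi$ of width at most~$k$, produces
 a formula $\PAD_{d,N}(\Phi)$ together with a Q-Res+S refutation of it.
\end{thm}
\begin{proof}
 Choose $d\ge\max(2k+2,5)$ such that, for every Frege rule, $d$ exceeds the
 number of its premises plus the number of its connectives and constants. We
 may assume that in every step from $M$ to $M[v/B]$ by Red or Sub, $v$ occurs
 in $M$ but not in~$B$. Indeed, a step where $v$ does not occur in $M$ can be
 dropped, and a parameter that occurs in $B$ can first be renamed in~$M$.

 Call a subcircuit a \emph{gate} unless it is a variable or a parameter. The
 registers are the parameters of $\pi$ and one symbol $w_A$ for each gate $A$
 in~$\pi$. For a variable or parameter~$A$, put $w_A=A$. The \emph{definition}
 $\df(A)$ of a gate is the constraint $w_A\leftrightarrow w_B\circ w_C$ if
 $A=B\circ C$, and similarly for negations and constants. It is solvable
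 for~$w_A$.

 For a line $L$, let $\Gamma_L$ consist of the constraint $\neg w_L$ and the
 definitions of the gates of~$L$. Let $Y_L$ consist of the existential
 variables of $L$ and \emph{all} universal variables of~$P$. We close
 $(\Gamma_L,Y_L)$ for each line $L$ in turn. The letters (a)--(e) refer to
 Proposition~\ref{p:moves}.

 Let $\Delta$ be the set of definitions of those gates that belong to a premise
 of $L$ but not to~$L$. We will use the following observation. If
 $(\Gamma\cup\Delta,Y)$ is closed and the registers of these gates do not occur
 in~$\Gamma$, then we can close $(\Gamma,Y)$. To do so, remove the definitions
 by~(c), treating each gate before its inputs.

 \emph{Rule A.} Here $L$ is a clause $K\in\phi$, with at most $2k$ gates. The
 at most $2k+2$ constraints in $\Gamma_L\cup\{K\}$ are contradictory. So (a)
 with $s=0$ closes $(\Gamma_L\cup\{K\},Y_L)$, and (b) closes $(\Gamma_L,Y_L)$.

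 \emph{Rule F.} Let the premises be $M_1,\dots,M_s$, and let $Y$ be the union
 of $Y_L$ and all $Y_{M_j}$. Each state
 $(\Gamma_L\cup\Delta\cup\{\neg w_{M_j}\},Y)$ is closed, as it contains
 $(\Gamma_{M_j},Y_{M_j})$. Consider the definitions of the gates that
 correspond to the connectives and constants of the rule scheme. Since the
 scheme is sound, they imply, together with $\neg w_L$, the disjunction
 $\bigvee_j\neg w_{M_j}$. So (a) closes $(\Gamma_L\cup\Delta,Y)$. Remove
 $\Delta$ as observed above. The variables in $Y\setminus Y_L$ are existential
 and do not occur in~$\Gamma_L$, so (d) removes them.

 \emph{Rules Sub and Red.} Here $L=M[v/B]$, where $v$ does not occur in~$L$,
 $B$ is a subcircuit of~$L$, and $Y_M\subseteq Y_L$. Let $Q$ be the constraint
 $v\leftrightarrow w_B$, and put $\Gamma'=\Gamma_L\cup\Delta\cup\{Q\}$. For
 each subcircuit $A$ of~$M$, the circuit $A'=A[v/B]$ is a subcircuit of~$L$.
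 Let $Q_A$ be the constraint $w_A\leftrightarrow w_{A'}$.
 \begin{itemize}
 \item If $A$ is not a gate, then $Q_A$ is $Q$ or is identically true.
 \item If $A$ is a gate, then $Q_A$ follows from $\df(A)$, $\df(A')$, and the
   constraints $Q_C$ for the inputs $C$ of~$A$.
 \item $\neg w_M$ follows from $Q_M$ and $\neg w_L$.
 \end{itemize}
 List the $Q_A$ in topological order, followed by $\neg w_M$. Each entry is
 implied by at most four constraints that belong to $\Gamma'$ or come earlier
 in the list. Adding the whole list to $(\Gamma',Y_L)$ gives a state that
 contains $(\Gamma_M,Y_M)$ and is therefore closed. Remove the entries in
 reverse order by (a) with $s=1$, and then remove~$\Delta$. This closes
 $(\Gamma_L\cup\{Q\},Y_L)$.

 Now $Q$ is solvable for~$v$, and $v$ does not occur in~$\Gamma_L$. If $v$ is a
 parameter, (c) closes $(\Gamma_L,Y_L)$. If $v$ is universal, then $B$ is a
 constant, and the side condition of Red says that $v$ is to the right of all
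 existential variables in~$Y_L$. So we first remove $v$ from $Y_L$ by~(e), and
 then remove $Q$ by~(c). This closes $(\Gamma_L,Y_L\setminus\{v\})$ and hence
 $(\Gamma_L,Y_L)$.

 For the last line $L=0$, the set $\Gamma_L$ consists of the single constraint
 $\neg w_L$, and $Y_L$ contains only universal variables. By (c) and (e) we
 close $(\emptyset,\emptyset)$, i.e., we derive the empty clause. Each line has
 required polynomially many steps, and $N$ is polynomial in the size of~$\pi$.
\end{proof}

By Proposition~\ref{p:absorb}, the theorem also applies to refutations in
\sF+S. Kauers and Seidl ask what is gained by adding S to calculi stronger than
Q-Res. For \Fr\ and \eF\ in bounded width, the answer is that Q-Res+S can
already do the same, up to padding.

A different padding makes S useless. This was done for particular formulas
in~\cite{KS}. For the general statement we adapt clauses used for SAT by
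Ko{\l}odziejczyk and Thapen~\cite{KT}.

\begin{prop}\label{p:rigid}
 To every QBF $\Phi$ one can add, in polynomial time, clauses with new
 innermost existential variables such that every Q-Res+S refutation of the
 result contains a Q-Res refutation of~$\Phi$.
\end{prop}
\begin{proof}
 Let $x_1,\dots,x_n$ be the variables of~$\Phi$. Add
 $D_i=x_i\lor y_1\lor\dots\lor y_{n+i}$ for $i=1,\dots,n$, and
 $D_{n+1}=y_1\lor\dots\lor y_{2n+2}$. Each $D_i$ is the only clause of its
 size, so every symmetry maps it to itself. Hence every symmetry permutes the
 literals $y_j$ and fixes $D_i\setminus D_{i+1}=\{x_i\}$. No literal $\bar y_j$
 is ever derived, so a clause whose derivation uses some $D_i$ contains
 some~$y_j$. The derivation of the empty clause therefore uses only clauses
 of~$\Phi$, and S acts trivially in it.
\end{proof}

\section{Consequences}\label{sec:cons}

The width bound in Theorem~\ref{t:embed} comes from~(M), which has $2^r$ copies
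for a clause of size~$r$. For many calculi it can be removed. To \emph{split} a
QBF, replace each clause $l_1\lor\dots\lor l_r$ with $r>3$ by
\[
 (l_1\lor z_1),\ (\bar z_1\lor l_2\lor z_2),\ \dots,\ (\bar z_{r-1}\lor l_r),
\]
with new innermost existential variables~$z_i$. A proof system \emph{undoes
splitting} if a refutation of the split formula always yields one of the
original formula with polynomial overhead. This holds for \Fr, \eF\ and \sF:
replace $z_i$ by $l_{i+1}\lor\dots\lor l_r$ throughout, and note that Red is
never applied to a line containing~$z_i$.

\begin{thm}\label{t:main}
 Let $f$ be a QBF proof system.
 \begin{enumerate}
 \item If $f$ is closed under restrictions, then it simulates Q-Res+S in
   bounded width if and only if it simulates \sF\ in bounded width.
 \item If $f$ is closed under restrictions and undoes splitting, then it
   simulates Q-Res+S if and only if it simulates \sF.
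 \item If $f$ is monotone, then Q-Res+S simulates $f$ if and only if Q-Res
   simulates~$f$.
 \end{enumerate}
\end{thm}
\begin{proof}
 In the first two parts, ``if'' is Proposition~\ref{p:absorb}. Conversely, let
 $\Phi$ have width at most $k$ and an \sF\ refutation of size~$s$. By
 Theorem~\ref{t:embed}, a padding $\Psi$ of width at most $d+1$ has a Q-Res+S
 refutation, and hence an $f$-refutation, of size $s^{O(1)}$. So does
 $\Psi|_\rho=\Phi$. For the second part, split $\Phi$ first. The split formula
 has an \sF\ refutation of size $s^{O(1)}$, since F recovers the original
 clauses. Apply the argument with $k=3$ and undo the splitting.

 In the third part, ``if'' is trivial. For the converse, extend an
 $f$-refutation of $\Phi$ to the formula of Proposition~\ref{p:rigid},
 translate it into Q-Res+S, and extract a Q-Res refutation of~$\Phi$.
\end{proof}

The incomparability result of~\cite{KS} is a special case. IR-calc and LQU$^+$
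are monotone, closed under restrictions, and not simulated by Q-Res. Without
universal variables they reduce to resolution, which does not simulate extended
Frege in bounded width~\cite{Urq87}.

To reach stronger calculi, we look at strategies. A proof system has
\emph{small strategies} if every QBF with a refutation of size $s$ has a
winning strategy given by circuits of size $s^{O(1)}$. It has
\emph{polynomial-time strategy extraction} if such circuits can be computed
from the refutation in polynomial time.

\begin{thm}\label{t:strat}
 Q-Res+S has small strategies if and only if $\NP\subseteq\Ppoly$. It has
 polynomial-time strategy extraction if and only if $\mathrm P=\NP$.
\end{thm}
\begin{proof}
 The ``if'' parts follow from Propositions \ref{p:absorb} and~\ref{p:strat}.
 Conversely, by Proposition~\ref{p:easy} and Theorem~\ref{t:embed}, we can
 construct a padding of $\FIND_n$ and a Q-Res+S refutation of it in time
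 $n^{O(1)}$. Fixing $T$ to $\rho$ in a winning strategy for the padding gives a
 winning strategy $u(x)$ for $\FIND_n$. Then $\Sat_n(x,u(x))$ decides whether
 the 3-CNF described by $x$ is satisfiable.
\end{proof}

For the Frege calculi, we use two results of Beyersdorff, Bonacina, Chew and
Pich~\cite{BBCP}.
\begin{enumerate}
\item[(B1)] For a QBF with one universal variable, a \Fr\ refutation of size
  $s$ yields a winning strategy given by a formula of size $s^{O(1)}$.
  A refutation of size $s$ and constant depth in \ACF\ yields one given by a
  constant-depth $\mathrm{AC}^0[p]$ circuit of size $s^{O(1)}$.
\item[(B2)] An \eF\ refutation of $P.\phi$ of size $s$ yields, for each
  universal~$u$, a circuit $D_u$ in the variables to the left of~$u$, and an
  extended Frege proof of $\bigwedge_u(u\leftrightarrow D_u)\to\neg\phi$, all
  of size $s^{O(1)}$.
\end{enumerate}
The comparison with \eF\ turns out to depend exactly on the following
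statement, which is a propositional form of the provability of
$\NP\subseteq\Ppoly$ studied by Cook and Kraj\'\i\v cek~\cite{CK}.
\begin{enumerate}
\item[$(*)$] There are circuits $D_n$ of polynomial size such that
  $\Sat_n(x,y)\to\Sat_n(x,D_n(x))$ has extended Frege proofs of polynomial
  size.
\end{enumerate}

\begin{thm}\label{t:inc}
 Q-Res+S is incomparable with
 \begin{enumerate}
 \item every monotone proof system that has small strategies and is not
   simulated by Q-Res, unless $\NP\subseteq\Ppoly$;
 \item \ACF, for every prime $p$ and every sufficiently large constant depth;
 \item \Fr, unless $\NP\subseteq\NCpoly$;
 \item \eF, if and only if $(*)$ fails. In particular, this is the case unless
   $\NP\subseteq\Ppoly$.
 \end{enumerate}
\end{thm}
\begin{proof}
 The three Frege calculi simulate Q-Res with universal pivots, which Q-Res does
 not simulate~\cite{VG}. So by part~3 of Theorem~\ref{t:main}, Q-Res+S
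 simulates none of the listed systems. It remains to consider the other
 direction.

 1. If a system with small strategies simulates Q-Res+S, then Q-Res+S has small
 strategies, and Theorem~\ref{t:strat} applies.

 2. Let $C_n$ be circuits of polynomial size for the majority function. By
 Proposition~\ref{p:easy} and Theorem~\ref{t:embed}, paddings of $\EVAL_{C_n}$
 have Q-Res+S refutations of polynomial size. They have one universal variable,
 and every winning strategy computes $C_n$ once $T$ is fixed to~$\rho$.
 Majority needs $\mathrm{AC}^0[p]$ circuits of size $2^{n^{\Omega(1)}}$ at each
 constant depth~\cite{Raz,Smo}. By (B1), so do the refutations in \ACF.

 3. Suppose that \Fr\ simulates Q-Res+S. By (B2) it has small strategies, so
 $\NP\subseteq\Ppoly$. The argument of part~2, applied to arbitrary circuits
 $C_n$ of polynomial size, gives equivalent formulas of polynomial size. Hence
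 $\NP\subseteq\NCpoly$.

 4. Suppose that \eF\ simulates Q-Res+S. By Theorem~\ref{t:main} and
 Proposition~\ref{p:easy}, it has refutations of $\FIND_n$ of polynomial size.
 Apply (B2) and compose the circuits $D_{u_1},\dots,D_{u_n}$ into a circuit
 $D_n(x)$. In the extended Frege proof, substitute for each gate variable its
 subcircuit, and then $D_n(x)$ for~$u$. The equivalences
 $u_i\leftrightarrow D_{u_i}$ and the gate clauses become trivial, and we
 obtain $(*)$.

 Conversely, assume $(*)$. We show that \eF\ simulates \sF, which suffices by
 Proposition~\ref{p:absorb}. Consider a line $L(v,q)$, where $v$ lists its
 variables from $P$ and $q$ its parameters. Take $\enc(\neg L)$ over a copy
 $v'$ of~$v$, and add unit clauses that fix $v'$ to the values of~$v$. This
 3-CNF, with $n$ variables say, is described by a vector $x(v)$ of constants
 and literals of~$v$. Let $G_L(v)$ consist of the outputs of $D_n(x(v))$ that
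 correspond to~$q$, and put $L^*=L(v,G_L(v))$.

 From $\neg L(v,q)$, rule F derives that $v$, $q$ and the gate values satisfy
 this 3-CNF. By $(*)$, so does $D_n(x(v))$, and induction over the gates gives
 $\neg L^*$. Hence
 \begin{equation}\label{e:star}
  L^*\to L
 \end{equation}
 has an F-derivation of polynomial size, and so do its substitution instances.

 We derive $L^*$ in \eF\ for each line $L$ in turn. Let $\theta$ substitute
 $G_L$ for the parameters of $L$ and $0$ for all others, so that $L\theta=L^*$.
 \begin{itemize}
 \item For an axiom, $L^*=L$.
 \item If $L$ is derived by F, then \eqref{e:star} gives $M\theta$ from $M^*$
   for each premise~$M$, and the same rule gives $L\theta$.
 \item If $L=M[q/B]$, then $L\theta$ arises from $M$ by substituting for
   parameters only. So it follows from $M^*$ by~\eqref{e:star}.
 \item If $L=M[u/c]$, then Red applies to $M^*$, all of whose variables occur
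   in~$M$. From $M^*[u/c]$ we get $L\theta$ by the instance of $M^*\to M$ that
   substitutes $c$ for $u$ and applies~$\theta$.
 \end{itemize}
 The last line is $0^*=0$. Finally, $(*)$ implies $\NP\subseteq\Ppoly$, since
 $\Sat_n(x,D_n(x))$ decides satisfiability.
\end{proof}

For odd~$p$, the lower bound in part~2 can also be obtained by combining the
parity formulas of~\cite{KS} with~\cite{BBCP}. An unconditional version of
part~4 would show that $\NP\not\subseteq\Ppoly$ or that extended Frege is not
polynomially bounded. The hardness of strategy extraction carries over to the
extensions of Q-Res+S in~\cite{BB,SSS}, and so do the statements that the
listed systems fail to simulate it.

We leave open whether Theorem~\ref{t:embed} has an analogue for unbounded width
that avoids splitting, and whether \sF\ also simulates IR-calc and LQU$^+$ once
these are given the symmetry rule.

\end{document}
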